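# Margins of acyclic directed mixed graph models are not computable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov model of an acyclic directed mixed graph (ADMG) on discrete variables has a polynomial parametrization. The discrete margins of a DAG model with latent variables form a semialgebraic set. We show that no such description exists for ADMGs with latent variables. For one graph with 18 vertices, and fixed finite state spaces for its observed variables, it is undecidable whether a table is the margin of a Markov distribution, and the maximized likelihood is not computable. If the observed state spaces may vary, the distance from the model cannot be approximated to within a fixed constant. If all 18 variables are observed and continuous, there is a family of alternatives that can be detected consistently, but not by any computable test.

## 1 Introduction

Richardson [16] gave a factorization criterion for the global Markov property of an ADMG, with the aim of parametrizing and scoring these models. For fully observed discrete variables the programme was completed in [5]. Path diagrams, however, often contain latent variables that are themselves joined by bi-directed edges, as in models with correlated factors. The conditional independences among the observed variables can still be read from the graph. We ask whether the set of observed distributions can be parametrized, scored or tested when the latent state spaces are unrestricted.

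| Part | Vertices and edges |
|---|---|
| row block | each of $U_1,U_2,S$ is joined by $\leftrightarrow$ to each of $U_3,U_4,S'$ |
| column block | each of $W_1,W_2,T$ is joined by $\leftrightarrow$ to each of $W_3,T'$ |
| common parent | $R$ |
| outputs | $X_{11},X_{21},X_{31},X_{41},X_{12},X_{13}$, where $X_{ij}$ has parents $U_i,W_j,R$ |

Figure 1: The ADMG $\mathcal G^*$. The outputs and the *switches* $S,S',T,T'$ are observed. The other eight vertices are latent.

The mechanism can be seen in one distribution for the graph in Figure 1. Let $U_1,U_2,W_1,W_2$ be independent and uniform on $\mathbb F_2^r$, and let $X_{ij}$ be the inner product of $U_i$ and $W_j$. Let the switch $S=S'$ decide whether $(U_3,U_4)$ is

$$(U_1,U_2),\qquad (U_2,U_1)\qquad\text{or}\qquad (U_1+U_2,\,U_2).$$

The graph permits this, because in each case $U_3$ and $U_4$ are independent and uniform. Let $T=T'$ choose $W_3$ in the same way. An observer sees linear relations among the outputs, and can read the latent dimension from $\mathbb E(-1)^{X_{11}}=2^{-r}$.

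We prove a converse: any Markov distribution whose outputs nearly satisfy these relations conceals a finite vector space. Further switch values force that space to carry matrices that solve prescribed equations, and the observed table reveals their ranks. Matrix equations can simulate a computer. Our main result, Theorem 3, is that the set of margins of $\mathcal G^*$ is therefore neither semialgebraic nor computable.

This separates the three classes of graphs that were unified in [16]:

* For a DAG with latent variables, a computable number of latent states suffices, so the margins form a closed semialgebraic set [17, 6]. Its equality constraints are known [4], and a computable hierarchy of outer bounds converges to it [14].
* For a bi-directed graph, the margins form the model of the induced subgraph, which is parametrized in [3].
* For a bi-directed chain graph [2], the margins need not be computable, since $\mathcal G^*$ is such a graph.

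Bi-directed edges are interpreted here through the global Markov property, as in [16]. Replacing each by a latent common parent gives a DAG, and in general a smaller model; see [20].

The closest earlier results are those of Li [12] and Kühne and Yashfe [11], who showed that implication between conditional independence statements is undecidable. Their problem involves arbitrary lists of statements on arbitrarily many variables. Here there is one fixed graph, whose implied independences are given by m-separation, and the conclusion is stable under perturbation in total variation. Undecidability is also known for inequalities between subgraph densities [9]. Parts (i) and (iii) of Theorem 3 are classical counterparts of theorems on quantum correlations in [7] and [10], whose proofs we do not use.

We borrow three ideas: the self-correction of approximately linear structures [1], the encoding of counter machines in finite semigroups [8], and the hiding of information in the fine structure of a continuous variable [18].

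Definitions are collected in §2. The theorem, its consequences and the encoding are in §3. The converse just described is proved in §4.

## 2 Definitions and Basic Concepts

We use the graphical terminology of [16]. State spaces are standard Borel, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$ is the total variation distance. A distribution is *Markov* if it obeys the global Markov property for $\mathcal G^*$.

### 2.1 The global Markov property for $\mathcal G^*$

**Proposition 1.** *A distribution is Markov if and only if:*

(a) *the row block, the column block and $R$ are mutually independent;*

(b) *each of $\{U_1,U_2,S\}$, $\{U_3,U_4,S'\}$, $\{W_1,W_2,T\}$, $\{W_3,T'\}$ consists of mutually independent variables;*

(c) *given these twelve variables the outputs are independent, and the law of $X_{ij}$ depends only on $(U_i,W_j,R)$.*

*Proof:* The global property is equivalent to the ordered local property for any topological ordering [15, Theorem 2]. Put the outputs last. The Markov blanket of an output is its parent set, which gives (c). The remaining statements are those of the bi-directed graph on the other twelve vertices. They say that the connected components of every vertex set are mutually independent [15, 3]. A subset of a block is connected unless it lies inside one of the four sets in (b), so these statements are equivalent to (a) and (b). □

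### 2.2 Marginal models

Suppose that the ten observed variables have finite state spaces. A *table* is a distribution for these variables. Let $\mathcal M$ be the set of margins of Markov distributions, and $\overline{\mathcal M}$ its closure. Let $\mathcal M_{\rm fin}\subseteq\mathcal M$ be the set obtained with finite latent state spaces, of any size.

**Proposition 2.** *$\mathcal M_{\rm fin}$ is dense in $\mathcal M$.*

*Proof:* For each latent variable take a refining sequence of finite partitions that generates its $\sigma$-field. Replace the variable by its cell. Replace the kernel of each output by its conditional expectation given the cells of its parents. The resulting distribution satisfies (a)–(c). By martingale convergence the six kernels converge in $L^1$, so the margins converge. □

### 2.3 Matrix equations

A *system of equations* consists of a finite set $\mathcal B$ of letters and a finite set $\mathcal R$ of non-commutative polynomials in these letters over $\mathbb F_2$. A *word* is a product of letters; the empty word is $1$.

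A *solution* $A$ assigns to each letter $b$ a linear map $A_b$ on a common finite vector space over $\mathbb F_2$, so that $c(A)=0$ for every $c\in\mathcal R$. The zero space is allowed. Direct sums of solutions are solutions.

## 3 Non-computability

**Theorem 3.** *There are finite state spaces for the observed vertices of $\mathcal G^*$ such that:*

(i) *no algorithm lists every rational table outside $\overline{\mathcal M}$ without also listing a table in $\mathcal M_{\rm fin}$; in particular, membership in each of $\mathcal M_{\rm fin}$, $\mathcal M$ and $\overline{\mathcal M}$ is undecidable;*

(ii) *none of these three sets is semialgebraic, or definable in any o-minimal expansion of the real field.*

*Further, there is a constant $\varepsilon_0>0$ such that:*

(iii) *no algorithm, given finite observed state spaces and a rational table, finds the distance of the table from $\mathcal M$ to within $\varepsilon_0$.*

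The state spaces in (i) encode a machine with an undecidable halting problem, and are very large. We make no attempt to minimize them, or to estimate $\varepsilon_0$.

### 3.1 Parametrization, scoring and testing

The real field with exponentiation is o-minimal [19]. Hence (ii) excludes every finite-dimensional parametrization of $\mathcal M$ whose map and domain are given by finite formulas in polynomials, exponentials and logarithms. Numerical methods are limited as well.

**Corollary 4.** *For the state spaces in Theorem 3(i):*

(a) *no algorithm computes, from a data set and to any requested accuracy, the supremum of the log-likelihood over $\mathcal M$;*

(b) *there is no computable function $N$ such that, for all $j$, each table in $\mathcal M$ is within $1/j$ of a margin that uses at most $N(j)$ states per latent variable.*

*Proof:* (a) If $n$ observations have empirical table $Q$, the supremum falls short of the saturated log-likelihood by $n\inf_{P\in\mathcal M}\mathrm{KL}(Q\,\|\,P)$. This is positive exactly when $Q\notin\overline{\mathcal M}$, so we could list those tables.

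(b) With given latent state spaces, the margins form an explicit semialgebraic set. Distances from it are computable by quantifier elimination. The function $N$ would therefore make the distance from $\mathcal M$ computable, and again we could list the tables outside $\overline{\mathcal M}$. □

The theorem also bears on models without latent variables. Let all 18 variables be observed, with values in $[0,1]$. Take as null hypothesis that their law has a density and is Markov. A sequence of tests is *computable* if an algorithm, given the sample size $n$, lists rational boxes whose union is the rejection region.

**Corollary 5.** *Let $\alpha\in(0,1)$ be rational. There is a family of histogram densities against which some sequence of level $\alpha$ tests is consistent, but no computable sequence of level $\alpha$ tests is consistent.*

*Proof:* Use the state spaces in Theorem 3(i), and continue to call ten of the coordinates observed. Represent the states of each by equal subintervals of $[0,1]$. For a table $Q$, let $\tilde Q$ be the corresponding histogram, with the other eight coordinates independent and uniform. The family consists of the $\tilde Q$ with $Q\notin\overline{\mathcal M}$.

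By Proposition 1, binning the observed coordinates of a null law gives a table in $\mathcal M$. If there are $m$ cells, an empirical table has expected error at most $\sqrt{m/n}$. Reject when the binned empirical table is farther than $\alpha^{-1}\sqrt{m/n}$ from $\mathcal M$. This test has level $\alpha$ and is consistent against the family.

Next let $Q\in\mathcal M_{\rm fin}$. Following [18], we show that no level $\alpha$ test has power above $\alpha$ at $\tilde Q$. Take a finite Markov distribution with margin $Q$. To each latent variable $Z$, with $k$ states say, attach an independent uniform label $J\in\{1,\dots,N\}$. Choose a bijection from the values of $(Z,J)$ to $kN$ equal subintervals, and replace $Z$ by a uniform point of its subinterval. Spread the observed variables over their subintervals too. By Proposition 1, every choice of bijections gives a null law.

Now choose the bijections independently and uniformly, and draw $n$ observations. With probability tending to one as $N\to\infty$, no latent coordinate has a repeated label. Given the states and such labels, the subintervals are uniform samples without replacement. Hence this mixture of null sampling distributions converges to $\tilde Q^n$ in total variation, and the power at $\tilde Q$ is at most $\alpha$.

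For a computable sequence of tests we can list the rational $Q$ for which the power at $\tilde Q$ exceeds $\alpha$ for some $n$. If the sequence were consistent against the family, this list would contradict Theorem 3(i). □

### 3.2 Checks and perfect tables

Fix a system $(\mathcal B,\mathcal R)$ and an integer $\ell\ge1$ that bounds the degrees in $\mathcal R$. Let $\Pi$ be the space of polynomials of degree at most $\ell$. The outputs take values in

$$\mathcal Y=\{\text{linear maps }\Pi\to\mathbb F_2\text{ that vanish on }\mathcal R\}.$$

We write $x[c]$ for the value of $x\in\mathcal Y$ at $c\in\Pi$. The switches take values in $\mathcal S=\{\mathsf{first},\mathsf{second},\mathsf{sum}\}\cup\mathcal B$. Each value names two *checks*:

| value | row check | column check |
|---|---|---|
| $\mathsf{first}$ | $X_{31}=X_{11}$ | $X_{13}=X_{11}$ |
| $\mathsf{second}$ | $X_{31}=X_{21}$ | $X_{13}=X_{12}$ |
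| $\mathsf{sum}$ | $X_{31}=X_{11}+X_{21}$ and $X_{41}=X_{21}$ | $X_{13}=X_{11}+X_{12}$ |
| $b\in\mathcal B$ | $X_{31}[\sigma]=X_{11}[\sigma]+X_{21}[\sigma b]$ | $X_{13}[\sigma]=X_{11}[\sigma]+X_{12}[b\sigma]$ |

The checks in the last line require equality for all words $\sigma$ of length less than $\ell$.

A table $Q$ is *perfect* if $Q(S=S'=s)=Q(T=T'=s)=1/|\mathcal S|$ for all $s$, and row check $S$ and column check $T$ hold with probability one. These are affine conditions on $Q$. For $c\in\Pi$ define

$$\beta_1(c)=\mathbb E_Q(-1)^{X_{11}[c]},\qquad \beta_2(c)=\mathbb E_Q(-1)^{X_{12}[c]+X_{21}[c]}.$$

**Lemma 6.** *Each solution $A$ gives a perfect rational table $Q_A$ with*

$$\beta_j(c)=2^{-j\operatorname{rank}c(A)},\qquad j=1,2,\quad c\in\Pi.$$

*The convex hull $\mathcal H$ of these tables is contained in $\mathcal M_{\rm fin}$.*

*Proof:* Choose a basis, so that the $A_b$ are matrices. Let $U_1,U_2,W_1,W_2,S,T$ be independent and uniform, with $S'=S$ and $T'=T$. Define $(U_3,U_4)$ according to $S$, and $W_3$ according to $T$:

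| | $\mathsf{first}$ | $\mathsf{second}$ | $\mathsf{sum}$ | $b$ |
|---|---|---|---|---|
| $(U_3,U_4)$ | $(U_1,U_2)$ | $(U_2,U_1)$ | $(U_1+U_2,U_2)$ | $(U_1+A_bU_2,U_2)$ |
| $W_3$ | $W_1$ | $W_2$ | $W_1+W_2$ | $W_1+A_b^\top W_2$ |

Put $X_{ij}[c]=W_j^\top c(A)U_i$. For every switch value $(U_3,U_4)$ and $W_3$ are uniform, so Proposition 1 applies. The checks hold by substitution.

Averaging over $W_1$ gives $\beta_1(c)=\Pr(c(A)U_1=0)=2^{-\operatorname{rank}c(A)}$. The outputs $X_{12}$ and $X_{21}$ are independent, each with the law of $X_{11}$, which gives $\beta_2$.

To obtain a mixture of finitely many $Q_A$, use the latent variables for their direct sum, and let $R$ select the summand from which the outputs are calculated. □

### 3.3 Encoding a counter machine

A *counter machine* has finitely many states $q$, one of which is halting, and counters $\mathbf n\in\mathbb N^k$. Each other state specifies an index $i$, states $q^+,q^0$, and vectors $\mathbf m^+,\mathbf m^0\in\mathbb N^k$. Writing $\mathbf 1_i$ for the $i$th unit vector, one step is

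$$(q,\mathbf n)\mapsto\begin{cases}(q^+,\ \mathbf n-\mathbf 1_i+\mathbf m^+)&\text{if }n_i>0,\\ (q^0,\ \mathbf n+\mathbf m^0)&\text{if }n_i=0.\end{cases}$$

On input $n$ the machine begins at $(\mathrm{start},n\mathbf 1_1)$. Every recursively enumerable set is the set of halting inputs of such a machine [13]. Fix a machine whose set $K$ of halting inputs is undecidable. Then no algorithm lists the complement of $K$.

We may assume that every step preserves $n_1+n_2$ and increases $n_3$ by one. To arrange this, renumber the original counters from 4 onwards. Prefix a loop that empties counter 1 into both counters 2 and 4, and let every instruction add one to counter 3.

The letters of our system are $x_i,y_i,z_i,p_i$ for $1\le i\le k$, one letter $h_q$ for each state, and $d,e,f,g,v$. Abbreviate

$$a_i=x_iy_i,\qquad a^{\mathbf n}=\prod_i a_i^{n_i},\qquad h=h_{\rm start}.$$

The equations are, for all $i$ and all $j\ne i$,

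$$x_iy_i=y_ix_i,\quad a_ie=ea_ie,\quad x_ie=p_ix_ie,\quad x_ip_i=p_ix_ip_i,\quad ep_i=0,\tag{1}$$

$$a_ia_j=a_ja_i,\qquad z_ia_j=a_jz_i,\qquad z_iv=v,\tag{2}$$

$$ed=d,\quad dv=v,\quad a_1d=da_1d,\quad d=v+a_1df,\quad d=fa_1d+ghd,\tag{3}$$

and, for each non-halting state $q$ with its index $i$,

$$h_qa_i=h_{q^+}a^{\mathbf m^+},\qquad h_qz_i=h_{q^0}a^{\mathbf m^0}z_i.\tag{4}$$

In the next lemma a letter also denotes the map assigned to it.

**Lemma 7.** *The following are equivalent:*

(a) *$n\in K$;*

(b) *some solution has $\operatorname{rank}v=1$ and $\operatorname{rank}d=n+1$;*

(c) *some solution has $ha_1^nv\neq0$.*

*Proof:* We first show that in any solution

$$a_i^je=0\quad\text{for all large }j.\tag{5}$$

By (1) and induction, $a_i^je=ea_i^je$ and $x_i^me=p_ix_i^me$ for $j,m\geq1$. Hence $ex_i^me=0$. Since the space is finite, $x_i^{j+m}=x_i^j$ for some $j,m\ge1$, and then $a_i^j=x_i^ma_i^j$. Thus

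$$a_i^je=ex_i^ma_i^je=ex_i^me\,a_i^je=0.$$

(c)⇒(a). By (2) and (4), the map $h_qa^{\mathbf n}v$ is unchanged by a step of the machine. In the case $n_i=0$ this uses $a^{\mathbf n}v=z_ia^{\mathbf n}v$. If the machine never halts on input $n$, then $n_3$ tends to infinity. Since $v=ev$ by (3), the map is then zero by (5).

(b)⇒(c). Let $u$ span the image of $v$, and let $I$ be the image of $d$. By (3), $I$ contains $u$, is invariant under $a_1$, and lies in $\operatorname{span}(u)+a_1I$. By (5), $a_1$ is nilpotent on $I$. Iterating the last inclusion shows that the vectors $a_1^ju$ span $I$. The non-zero ones are linearly independent, so $a_1^nu\ne0$ and $a_1^{n+1}u=0$. The last equation in (3) now gives $a_1^nu=gha_1^nu$, so $ha_1^nv\neq0$.

(a)⇒(b). Let $\mathcal C$ be the set of configurations that lead, in zero or more steps, to the halting configuration reached from input $n$. Counter 3 bounds the number of steps, so $\mathcal C$ is finite. Every configuration in $\mathcal C$ has $n_1+n_2=n$. A non-halting configuration is in $\mathcal C$ if and only if its successor is.

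Take the commutative polynomial ring in the $x_i,y_i$ modulo all $x_i^{N_i}$ and $y_i^{N_i}$. Here $N_1=n+1$, and the other $N_i$ exceed every counter value in $\mathcal C$. Let $x_i,y_i$ act by multiplication. Let the following letters fix the stated monomials and annihilate all others:

* $z_i$: those involving neither $x_i$ nor $y_i$;
* $p_i$: those of higher degree in $x_i$ than in $y_i$;
* $e$: those of the form $a^{\mathbf n}$;
* $d$: the powers $1,a_1,\dots,a_1^n$;
* $v$: the monomial $1$.

Let $h_q$ send $a^{\mathbf n}$ to $1$ if $(q,\mathbf n)\in\mathcal C$. Let $f$ send $a_1^j$ to $a_1^{j-1}$ for $1\le j\le n$, and let $g$ send $1$ to $a_1^n$. These maps annihilate all other monomials.

Equations (1)–(3) are checked on monomials. The last of them uses the fact that $(\mathrm{start},j\mathbf 1_1)\in\mathcal C$ exactly when $j=n$. For (4), note that $h_q(a^{\mathbf n})$ is the indicator of $(q,\mathbf n)\in\mathcal C$ even when $a^{\mathbf n}=0$. On the monomials $a^{\mathbf n}$, the equations therefore say that a step does not alter membership in $\mathcal C$. On other monomials both sides vanish. □

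## 4 Correspondence between perfect tables and solutions

It remains to prove a converse to Lemma 6. Throughout this section, constants implied by $O(\cdot)$ depend only on $|\mathcal B|$. In particular they do not depend on $\ell$ or on the latent state spaces.

**Proposition 8.** *Let $0<\varepsilon\le1$. If a perfect table is at distance less than $\varepsilon$ from $\mathcal M$, then there is a random solution $A$ such that*

$$\beta_j(c)=\mathbb E\,2^{-j\operatorname{rank}c(A)}+O(\varepsilon^{1/4}),\qquad j=1,2,\quad c\in\Pi.$$

There are two difficulties. The latent variables have no given algebraic structure, and errors must not accumulate along long words.

We identify a value of $U_i$ with the function of $W_1$ that it produces at its output. The column checks show that two typical functions of this kind are either very close or far apart. This gap lets us reset an error before it grows. The row checks show that the law of these functions is nearly invariant under addition. Together these facts yield an exact vector space.

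The argument is carried out in the following setting. For $\eta>0$, an *$\eta$-family* consists of laws for $U_1,\dots,U_4,W_1,W_2,W_3$ on finite sets, functions $X_{ij}=F_{ij}(U_i,W_j)$, and for each $s\in\mathcal S$:

* a coupling $\pi_s$ of the $U_i$, with $U_1\perp\!\!\!\perp U_2$ and $U_3\perp\!\!\!\perp U_4$, under which row check $s$ fails with probability at most $\eta$ when $W_1$ is drawn independently;
* a coupling $\pi'_s$ of the $W_j$, with $W_1\perp\!\!\!\perp W_2$, under which column check $s$ fails with probability at most $\eta$ when $U_1$ is drawn independently.

**Lemma 9.** *For every $\eta$-family there is a solution $A$ such that, with $U_2$ and $W_1$ independent,*

$$\mathbb E(-1)^{X_{21}[c]}=2^{-\operatorname{rank}c(A)}+O(\eta^{1/4}),\qquad c\in\Pi.$$

We prove this in §§4.1–4.3. Put $\theta=\eta^{1/4}$. We may assume that $\theta\le10^{-3}$ and that $\theta$ is small in terms of $|\mathcal B|$, since otherwise the solution on the zero space suffices.

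### 4.1 A gap derived from the column checks

Let $L$ be the finite vector space of functions from the state space of $W_1$ to $\mathcal Y$. For $x\in L$, let $x[c]$ denote the function $w\mapsto x(w)[c]$. For a function $\varphi$ of either kind put $|\varphi|=\Pr(\varphi(W_1)\ne0)$. Define random elements of $L$ by

$$\xi_i=F_{i1}(U_i,\cdot),\qquad i=1,\dots,4.$$

We first express the column checks in terms of $\xi_1$ alone. Convert a value of $W_3$ to a value of $W_1$ by sampling from the conditional law under $\pi'_{\mathsf{first}}$. Convert a value of $W_2$ by first passing to $W_3$ under $\pi'_{\mathsf{second}}$, and then proceeding in the same way. With $U_1$ independent, these conversions alter the corresponding output with probability at most $\eta$ and $2\eta$ respectively.

For $t\in\{\mathsf{sum}\}\cup\mathcal B$, draw $(W_1,W_2,W_3)$ from $\pi'_t$, and convert the last two coordinates using independent randomness. This gives a triple $(\omega^t_1,\omega^t_2,\omega^t_3)$. Each member has the law of $W_1$, and the first two are independent.

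Let $\delta(x)$ be the maximum, over these $t$, of the probability that column check $t$ fails with $x(\omega_j^t)$ in place of $X_{1j}$. The checks are linear, and each fails for $\xi_1$ with probability at most $4\eta$. Hence

$$\delta(x+y)\le\delta(x)+\delta(y),\qquad \delta(x)\le3|x|,\qquad \mathbb E\,\delta(\xi_1)=O(\eta).\tag{6}$$

**Lemma 10.** *Let $x,y\in L$ and $c,c'\in\Pi$.*

(i) *Put $\varphi=x[c]+y[c']$ and $\gamma=\delta(x)+\delta(y)$. If $|\varphi|\le1/4$ then $|\varphi|\le2\gamma$. Otherwise $|\varphi|$ is within $2\gamma$ of $1/2$.*

(ii) *If $\delta(x)\le1/20$ and $|x[1]|\le1/4$, then $|x|\le4\delta(x)$.*

*Proof:* (i) Let $p=|\varphi|$ and use the triple for $\mathsf{sum}$. The bits $\varphi(\omega_1)+\varphi(\omega_2)$ and $\varphi(\omega_3)$ equal one with probabilities $2p(1-p)$ and $p$. They differ with probability at most $\gamma$. So $p|1-2p|\le\gamma$, which gives both claims.

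(ii) Write $\delta=\delta(x)$. By (i), $|x[1]|\le2\delta$. If $\sigma$ is a word of length less than $\ell$ with $|x[\sigma]|\le2\delta$, then column check $b$ gives $|x[b\sigma]|\le5\delta\le1/4$. Part (i) improves this to $2\delta$. Thus the bound holds for all words in $\Pi$.

If the bound holds for $c$ and $c'$, then $|x[c+c']|\le4\delta$, and (i) again improves this to $2\delta$. So it holds throughout $\Pi$. A non-zero linear map equals one on half of $\Pi$. Averaging over $c$ therefore gives $|x|/2\le2\delta$. □

### 4.2 Invariance derived from the row checks

For laws $\lambda,\lambda'$ on $L$, let $D(\lambda,\lambda')$ be the minimum of $\mathbb E|u+u'|$ over their couplings. This transport distance is translation invariant, satisfies the triangle inequality, and is at most $\|\lambda-\lambda'\|$.

Let $\mu_i$ be the law of $\xi_i$. The first two row checks give

$$D(\mu_1,\mu_3)\le\eta,\qquad D(\mu_2,\mu_3)\le\eta,\tag{7}$$

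and the third gives $D(\mu_2,\mu_4)\le\eta$. By (6), $\mathbb E\,\delta(\xi_i)=O(\eta)$ for all $i$.

Define $\rho(x)=D(\mu_2+x,\mu_2)$. Then $\rho$ is subadditive and $\rho(x)\le|x|$, so $|\rho(x)-\rho(y)|\le|x+y|$. For each $x$ there is a pair $(u,u')$, each member with law $\mu_2$, such that

$$\mathbb E|x+u+u'|=\rho(x).\tag{8}$$

Applying (6) to this pair gives

$$\delta(x)\le3\rho(x)+O(\eta).\tag{9}$$

**Lemma 11.** *$\mathbb E\,\rho(\xi_i)=O(\theta^2)$ for $i=1,2,3$.*

*Proof:* On the set $\{x:\delta(x)\le\theta^2\}$, the relation $|x+y|\le1/4$ implies $|x+y|\le8\theta^2$, by Lemma 10(ii). It is therefore an equivalence relation. Choose one representative from each class. Let $\bar x$ be the representative of $x$, with $\bar x=0$ if $x$ is outside the set.

Work under $\pi_{\mathsf{sum}}$ and put $Z=\bar\xi_2$. Markov's inequality gives

$$\mathbb E|\xi_2+Z|=O(\theta^2),\qquad \Pr(Z\ne\bar\xi_4)=O(\theta^2).$$

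Let $\lambda_z$ be the law of $\xi_3$ given $Z=z$. Since $\bar\xi_4$ is independent of $\xi_3$, the law of $(Z,\xi_3)$ is within $2\Pr(Z\neq\bar\xi_4)$ of the product of its margins. That is, $\mathbb E\|\lambda_Z-\mu_3\|=O(\theta^2)$. Since $\xi_1$ is independent of $Z$,

$$\mathbb E\,D(\mu_1+Z,\lambda_Z)\le\mathbb E|\xi_1+Z+\xi_3|=O(\theta^2).$$

With (7), these bounds give $\mathbb E\,\rho(Z)=O(\theta^2)$. The Lipschitz property of $\rho$ transfers this to $\xi_2$, and then by (7) to $\xi_1$ and $\xi_3$. □

### 4.3 Proof of Lemma 9

*Proof:* For $b\in\mathcal B$ put

$$\Delta_b(x,y)=\Pr\big(y[\sigma](W_1)\neq x[\sigma b](W_1)\text{ for some word $\sigma$ of length}<\ell\big).$$

This is subadditive in the pair $(x,y)$, and $\Delta_b(0,y)\le|y|$.

Let $\Gamma$ be the set of $u\in L$ such that $\rho(u)\le\theta$ and, for each $b$, some $u^b\in L$ satisfies $\rho(u^b)\le\theta$ and $\Delta_b(u,u^b)\le\theta$. Under $\pi_b$ we have $\mathbb E\,\Delta_b(\xi_2,\xi_1+\xi_3)\le\eta$. Lemma 11 and Markov's inequality therefore give $\mu_2(\Gamma)=1-O(\theta)\ge3/4$.

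Let $\Omega=\Gamma+\Gamma$, which contains $0$. On $\Omega$ we have $\rho\le2\theta$, and so $\delta\le7\theta$ by (9). In (8), both $u$ and $u'$ lie in $\Gamma$ with probability at least $1/2$. Hence

$$\text{every }x\in L\text{ has some }y\in\Omega\text{ with }|x+y|\le2\rho(x).\tag{10}$$

*The vector space.* For $x,y\in\Omega$, Lemma 10(ii) shows that $|x+y|\le1/4$ implies $|x+y|\le56\theta$. This relation is therefore an equivalence. Write $\langle x\rangle$ for the class of $x$, and $M$ for the finite set of classes.

Given $x,y\in\Omega$, use (10) to choose $z\in\Omega$ with $|x+y+z|\le8\theta$. Put $\langle x\rangle+\langle y\rangle=\langle z\rangle$. Other choices of representatives and of $z$ change $z$ by at most $128\theta$, so the sum is well defined. Both bracketings of a triple sum have representatives within $16\theta$ of the sum in $L$, so addition is associative. It is also commutative, with identity $\langle0\rangle$, and $\langle x\rangle+\langle x\rangle=\langle0\rangle$. Thus $M$ is a vector space over $\mathbb F_2$. Any representatives of a relation $\langle z\rangle=\langle x\rangle+\langle y\rangle$ satisfy $|x+y+z|\le64\theta$.

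*The linear maps.* Call $y\in\Omega$ a *$b$-image* of $x\in\Omega$ if $\Delta_b(x,y)\le6\theta$. One exists: write $x=u+u'$ with $u,u'\in\Gamma$, and apply (10) to $u^b+u'^{\,b}$.

Suppose that $\langle x\rangle=\langle x'\rangle+\langle x''\rangle$, and let $y,y',y''$ be $b$-images of $x,x',x''$. Then

$$|(y+y'+y'')[1]|\le18\theta+64\theta.$$

Lemma 10(ii) gives $|y+y'+y''|\le84\theta$, so $\langle y\rangle=\langle y'\rangle+\langle y''\rangle$. Taking $x''=y''=0$ shows that $A_b\langle x\rangle=\langle y\rangle$ is well defined. The general case shows that $A_b$ is linear.

*The equations.* Let $\sigma,\tau$ be words of total length at most $\ell$. We claim that

$$\langle y\rangle=\tau(A)\langle x\rangle\quad\Longrightarrow\quad|y[\sigma]+x[\sigma\tau]|\le28\theta.$$

By Lemma 10(i) it is enough to obtain the bound $1/4$. For $\tau=1$ this is the definition of the classes. For a word $b\tau$, let $y'$ represent $\tau(A)\langle x\rangle$. Then $y$ is equivalent to a $b$-image of $y'$, so $|y[\sigma]+y'[\sigma b]|\le62\theta$. The induction hypothesis gives $|y[\sigma]+x[\sigma b\tau]|\le90\theta\le1/4$, proving the claim.

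Now take $\sigma=1$ and use induction on the number of terms in a polynomial $c\in\Pi$. Adding a term gives an error of at most $(64+28+28)\theta\le1/4$, which Lemma 10(i) reduces to $28\theta$. Hence

$$\langle y\rangle=c(A)\langle x\rangle\quad\Longrightarrow\quad|y[1]+x[c]|\le28\theta.\tag{11}$$

If $c(A)\langle x\rangle=0$, then (11) with $y=0$ gives $|x[c]|\le28\theta$. Conversely, if $|x[c]|\le1/4$, then $|x[c]|\le14\theta$ by Lemma 10(i). In (11) we then have $|y[1]|\le42\theta$, so $\langle y\rangle=0$ by Lemma 10(ii). Using the second half of Lemma 10(i) as well, we conclude that for $x\in\Omega$,

$$1-2|x[c]|=\mathbf 1\{c(A)\langle x\rangle=0\}+O(\theta).\tag{12}$$

For $c\in\mathcal R$ we have $x[c]=0$, and hence $c(A)\langle x\rangle=0$, for every $x\in\Omega$. Thus $A$ is a solution.

*The ranks.* By (10), each $u\in\Gamma$ is within $2\theta$ of an element of $\Omega$. Let $\chi(u)$ be the class of that element, and put $\chi(u)=0$ for $u\notin\Gamma$.

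For $x\in\Omega$ take the pair $(u,u')$ in (8). With probability $1-O(\theta)$, both members lie in $\Gamma$ and $|x+u+u'|\le1/8$. On this event $\chi(u')=\chi(u)+\langle x\rangle$. So the law of $\chi(\xi_2)$ is within $O(\theta)$, in total variation, of each of its translates. It is therefore within $O(\theta)$ of their average, which is uniform on $M$. By (12),

$$\mathbb E(-1)^{X_{21}[c]}=1-2\,\mathbb E|\xi_2[c]|=\frac{|\ker c(A)|}{|M|}+O(\theta).$$

This is the assertion of the lemma. □

### 4.4 Proof of Proposition 8

*Proof:* By Proposition 2 there is a finite Markov distribution $P$ whose margin is within $\varepsilon$ of the perfect table. The kernel of each output is a finite mixture of functions of its parents. Adjoin the independent mixing variables to $R$, so that $X_{ij}=F_{ij}(U_i,W_j,R)$.

Let $\kappa=|\mathcal S|$ and fix $s$. Both $P(S=s)$ and $P(S'=s)$ are at most $\kappa^{-1}+\varepsilon$. Consider the measure

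$$\frac{P(U_1=u_1,\dots,U_4=u_4,\ S=S'=s)}{\kappa^{-1}+\varepsilon}.$$

By Proposition 1(b), its margins on $(u_1,u_2)$ and $(u_3,u_4)$ are dominated by the laws of $(U_1,U_2)$ and $(U_3,U_4)$. These laws are product measures. The two deficits have equal mass. If that mass is positive, add to our measure the product of the deficits divided by it. The result is a coupling $\pi_s$ of the two product measures.

The row block is independent of $(W_1,R)$. So under $\pi_s$, with $(W_1,R)$ drawn independently, row check $s$ holds with probability at least

$$\frac{\kappa^{-1}-\varepsilon}{\kappa^{-1}+\varepsilon}\ge1-2\kappa\varepsilon.$$

Construct $\pi'_s$ in the same way.

Let $\eta(r)$ be $\varepsilon$ plus the sum of the $2\kappa$ failure probabilities given $R=r$. Then $\mathbb E\,\eta(R)=O(\varepsilon)$. These couplings and the functions $F_{ij}(\cdot,\cdot,r)$ form an $\eta(r)$-family, and Lemma 9 supplies a solution $A(r)$.

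Given $R=r$, the checks $\mathsf{first}$ and $\mathsf{second}$ show that the laws of $X_{11},X_{21},X_{12}$ are within $4\eta(r)$ of one another. Moreover $X_{21}$ and $X_{12}$ are conditionally independent under $P$, because $U_1,U_2,W_1,W_2,R$ are mutually independent. Thus the conditional value of $\beta_j(c)$ is $2^{-j\operatorname{rank}c(A(r))}+O(\eta(r)^{1/4})$. Average over $r$ and apply Jensen's inequality. Passing from the margin of $P$ to the perfect table changes $\beta_j(c)$ by at most $2\varepsilon$. □

### 4.5 Proof of Theorem 3

*Proof:* Use the system (1)–(4). For (i) and (ii), fix $\ell$ to be its largest degree. This fixes the observed state spaces.

(i) Define an affine function of a table by

$$J_n=\Big(\beta_2(v)-\beta_1(v)+\tfrac14\Big)+\Big(\beta_2(d)-2^{-n}\beta_1(d)+4^{-n-1}\Big).$$

It satisfies $|J_n(P)-J_n(Q)|\le8\|P-Q\|$. By Lemma 6,

$$J_n(Q_A)=\big(2^{-\operatorname{rank}A_v}-2^{-1}\big)^2+\big(2^{-\operatorname{rank}A_d}-2^{-n-1}\big)^2.$$

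If $n\in K$, Lemma 7 shows that this vanishes for some $A$. If $n\notin K$, it is at least $4^{-n-2}$ for every $A$. In that case Proposition 8, with $\varepsilon\to0$, gives

$$J_n\ge4^{-n-2}\quad\text{on all perfect tables in }\overline{\mathcal M}.\tag{13}$$

The affine hull of the bounded convex set $\mathcal H$ is spanned by finitely many rational tables. Choose rational affine coordinates on it in which $\mathcal H$ contains the cube $[-1,1]^m$. This finite amount of data may be built into an algorithm.

For $Q\in\mathcal H$ and a positive integer $N$, convexity shows that $\mathcal H$ contains $(1-1/N)Q+[-1/N,1/N]^m$. Hence $Q$ is within $C_0/N$ of a point of $\mathcal H$ on the grid $N^{-1}\mathbb Z^m$, for a fixed integer $C_0$.

Take $N=9C_04^{n+2}$. Let $\mathcal L_n$ consist of the grid points that are tables and satisfy $J_n<4^{-n-2}$. This finite set can be computed from $n$. Its members are perfect, because they lie in the affine hull of $\mathcal H$. If $n\in K$, one of them lies in $\mathcal H\subseteq\mathcal M_{\rm fin}$. If $n\notin K$, all of them lie outside $\overline{\mathcal M}$, by (13).

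An algorithm of the kind described in (i) would therefore list every member of $\mathcal L_n$ exactly when $n\notin K$. We could then list the complement of $K$, which is impossible.

(ii) Let $\mathcal N$ be any of the three sets. Consider the values of $\beta_1(v)$ at perfect tables in $\mathcal N$ with $\beta_2(v)=\beta_1(v)^2$. They include $2^{-r}$ for every $r\ge1$: take a direct sum of $r$ copies of a solution with $\operatorname{rank}A_v=1$.

Conversely, for any such table and any $\varepsilon$, Proposition 8 gives a random solution with

$$\mathbb E\big(2^{-\operatorname{rank}A_v}-\beta_1(v)\big)^2=O(\varepsilon^{1/4}).$$

So $\beta_1(v)$ is zero or a power of $1/2$, and the set of values is countably infinite. If $\mathcal N$ were semialgebraic, or definable in an o-minimal structure, this set would be a finite union of points and intervals.

(iii) Given $n$, enlarge $\ell$ so that $c_n=ha_1^nv$ lies in $\Pi$. Let $\mathcal Q_n$ be the rational polytope of perfect tables with $\beta_1(c_n)\le1/2$. If $n\in K$, then $\mathcal Q_n$ meets $\mathcal M$, by Lemmas 6 and 7.

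If $n\notin K$, then $c_n(A)=0$ for every solution. Proposition 8 then shows that every point of $\mathcal Q_n$ is at distance at least $\varepsilon_1$ from $\mathcal M$, for some rational $\varepsilon_1>0$ that does not depend on $n$ or $\ell$.

Put $\varepsilon_0=\varepsilon_1/4$ and compute a finite rational $\varepsilon_0$-net in $\mathcal Q_n$. Suppose that we could estimate the distance of each net point from $\mathcal M$ to within $\varepsilon_0$. If $n\in K$, some estimate would be at most $2\varepsilon_0$. If $n\notin K$, all would be at least $3\varepsilon_0$. This would decide $K$. □

Parts (i) and (ii) also hold for a fixed graph whose observed variables are all binary. Add unused letters until $|\mathcal S|$ is a power of two. Replace each observed vertex by its bits, which inherit its edges, and join the bits of each switch to one another by bi-directed edges. The argument of Proposition 1 shows that the margins of this graph lie in $\mathcal M$, and that finite latent state spaces yield all of $\mathcal H$. These are the only two properties of the model used in §4.5.
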